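# A Two-Level Splitting Algorithm and Oracle Lower Bounds for the ℓ₁-norm Regularized Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The ℓ₁-norm regularized *split feasibility problem* asks to minimize $\frac12\operatorname{dist}(Ax,\mathcal Q)^2+\sigma\|x\|_1$ over $\mathcal C\subset\mathbb R^n$, where $\mathcal C$ and $\mathcal Q$ are closed convex sets accessed through projections. He, Ling and Xu gave a globally convergent splitting algorithm for this problem, without a rate. We construct a prediction-correction method whose primal-dual iterates converge to the least-norm solution of the optimality system. It requires bounds $L\ge\|A\|^2$ and $R>\|x^*\|_1$ for the solutions $x^*$; a valid $R$ is always computable. Up to one logarithmic factor, it finds a feasible $\varepsilon$-optimal point with $1+(LR^2/\varepsilon)^{1/3}$ uses of $A$, $A^\top$ and $P_{\mathcal Q}$, and with $(LR^2/\varepsilon)^{1/3}+(\sigma\sqrt nR/\varepsilon)^{2/3}$ uses of $P_{\mathcal C}$. The corresponding exponents for accelerated gradient sliding are $1/2$ and $1$. We also prove that, for deterministic methods, each of our counts is optimal up to the logarithm whenever it is at most of order $n$. The correction step uses Steiner points of polytopes. Exact Steiner points give a deterministic method. If they are sampled by linear programming, convergence holds almost surely and the counts hold in expectation.

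## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$ and $\mathcal Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$. The *split feasibility problem* (SFP) of Censor and Elfving [5] is to find a point $x$ with

$$x\in\mathcal C\quad\text{and}\quad Ax\in\mathcal Q.\tag{1.1}$$

Byrne's CQ algorithm [4] treats it by applying projected gradient steps to

$$f(x):=\tfrac12\|Ax-P_{\mathcal Q}Ax\|^2,\qquad \nabla f(x)=A^\top(Ax-P_{\mathcal Q}Ax).$$

When a sparse solution is wanted, one fixes $\sigma>0$ and considers

$$F^*:=\min_{x\in\mathcal C}F(x),\qquad F(x):=f(x)+\sigma\|x\|_1.\tag{1.2}$$

After the variable splitting $x=z$, the optimality system of (1.2) in $\mathbf w=(x,z,\lambda)$ is

$$\lambda-\nabla f(x)\in N_{\mathcal C}(x),\qquad -\lambda\in\sigma\,\partial\|\cdot\|_1(z),\qquad x=z,\tag{1.3}$$

where $N_{\mathcal C}$ is the normal cone. He, Ling and Xu [10] combined a linearized alternating direction step with a correction step. Their main result [10, Theorem 3.2] states that the iterates converge to a solution of (1.3), written there as a variational inequality, if the linearization parameter is at least $\|A\|^2$. It does not say which solution is reached, or at what cost.

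A splitting method for (1.2) accesses the problem in two ways. One is a projection onto $\mathcal C$. The other is an evaluation of $(f,\nabla f)$, which we call a *data call*; it takes one product with $A$, one with $A^\top$, and one projection onto $\mathcal Q$. The two costs can differ greatly, so we count them separately. Throughout, $L>0$ and $R>0$ are known numbers such that

$$L\ge\|A\|^2\qquad\text{and}\qquad \|x^*\|_1<R\ \text{ for every solution }x^*\text{ of (1.2)}.\tag{1.4}$$

The second condition does not restrict the problem, since any $R>F(\bar x)/\sigma$ with $\bar x\in\mathcal C$ satisfies it. For an accuracy $\varepsilon>0$, put

$$a:=\frac{LR^2}{\varepsilon},\qquad b:=\frac{\sigma\sqrt n\,R}{\varepsilon}.\tag{1.5}$$

Several general methods apply to (1.2), including the three-operator schemes [7,8]. Smoothing [19] and accelerated primal-dual methods [6] find $x\in\mathcal C$ with $F(x)-F^*\le\varepsilon$ in $O(a^{1/2}+b)$ operations of both kinds. The accelerated gradient sliding method of Lan and Ouyang [13] reduces the number of data calls to order $a^{1/2}$. These methods use only the Euclidean norm of a solution.

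Guzmán [9] asked whether an ℓ₁ bound on the solution permits faster rates. For a single function with $L$-Lipschitz gradient on the ℓ₁ ball of radius $R$, the answer is now known to be positive: order $a^{1/3}$ gradients suffice, up to logarithms. This was shown by Ouyang [20] for quadratics. The general case is due to Martínez-Rubio, Bullins, Guzmán and Molina [16], building on [17], and to Loginov et al. [15]. These bounds concern a single oracle. Even after an adaptation to the constraint $\mathcal C$, applying them to a smoothing of $F$ would cost order $a^{1/3}+b^{2/3}$ data calls, which grows like $n^{1/3}\varepsilon^{-2/3}$.

In this paper we keep the conclusion of [10, Theorem 3.2], identify the limit, and improve both counts with one algorithm. The table gives the orders, omitting logarithms and additive constants.

| | Data calls | Projections onto $\mathcal C$ |
|---|---|---|
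| Smoothing, primal-dual [6,19] | $a^{1/2}+b$ | $a^{1/2}+b$ |
| Gradient sliding [13] | $a^{1/2}$ | $a^{1/2}+b$ |
| Theorem 3.1 | $a^{1/3}$ | $a^{1/3}+b^{2/3}$ |
| Deterministic lower bound, Theorem 4.1 | $\min\{n,a^{1/3}\}$ | $\min\{n,a^{1/3}+b^{2/3}\}$ |

In particular, $\sigma$ and $n$ enter our number of data calls only through a logarithm. The price is a heavier correction step than in [10]. It does not access $A$, $\mathcal C$ or $\mathcal Q$, but it has no closed form.

Several ingredients are borrowed. Level cuts come from [12,14], and freezing a gradient during an inner loop comes from [13]. The stability of Steiner points of nested sets is due to Bubeck et al. [3]. Its use in level methods is due to [15–17], and we sample Steiner points as in [17]. The new ingredient is a coupling of two scales. Cuts from all successive linearizations of $f$ are kept in one polytope. The path length of its Steiner point then pays both for unsuccessful projections, at a fine scale, and for unsuccessful data calls, at a coarse scale.

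Section 2 collects the tools. Section 3 presents the algorithm and proves its complexity and global convergence. Section 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and set

$$\mathcal B:=\{x\in\mathbb R^n:\|x\|_1\le R\},\qquad \mathcal D:=[-\sigma,\sigma]^n.$$

All constants in $O(\cdot)$ are absolute.

Problem (1.2) has a solution because $F$ is coercive, and then (1.3) has a solution by the subdifferential sum rule. A triple $(x,x,\lambda)$ solves (1.3) exactly when $(x,\lambda)$ is a saddle point of $f(x)-\langle\lambda,x\rangle$ on $\mathcal C\times\mathcal D$. The saddle points form a product of two closed convex sets. Let $x^\dagger$ and $\lambda^\dagger$ be their least-norm elements. Then $\mathbf w^\dagger:=(x^\dagger,x^\dagger,\lambda^\dagger)$ is the least-norm solution of (1.3).

For $\gamma>0$, the Moreau envelope

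$$e_\gamma(x):=\min_z\Big\{\sigma\|z\|_1+\frac\gamma2\|x-z\|^2\Big\}=\max_{\lambda\in\mathcal D}\Big\{\langle\lambda,x\rangle-\frac{\|\lambda\|^2}{2\gamma}\Big\}$$

is convex with $\gamma$-Lipschitz gradient. With $\operatorname{shrink}$ denoting componentwise soft thresholding,

$$\nabla e_\gamma(x)=\gamma\big(x-\operatorname{shrink}(x,\sigma/\gamma)\big)=P_{\mathcal D}(\gamma x),\qquad \sigma\|x\|_1-\frac{\sigma^2n}{2\gamma}\le e_\gamma(x)\le\sigma\|x\|_1.\tag{2.1}$$

We use the standard projected gradient inequality.

**Lemma 2.1** ([1, Lemma 2.3]) *Let $H:\mathbb R^n\to\mathbb R$ be convex with $\rho$-Lipschitz gradient. Let $q\in\mathbb R^n$ and $\tilde v=P_{\mathcal C}(q-\nabla H(q)/\rho)$. Then, for all $u\in\mathcal C$,*

$$H(u)\ge\varphi(u):=H(\tilde v)+\rho\langle q-\tilde v,u-q\rangle+\frac\rho2\|q-\tilde v\|^2.\tag{2.2}$$

**Definition 2.1** Let $K\subset\mathbb R^n$ be nonempty, compact and convex, with support function $S_K(\xi)=\max_{u\in K}\langle\xi,u\rangle$. For a standard Gaussian vector $\xi$, the *Gaussian width* and the *Steiner point* of $K$ are

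$$\omega(K):=\mathbb E\,S_K(\xi),\qquad \operatorname{st}(K):=\mathbb E\,\arg\max_{u\in K}\langle\xi,u\rangle .$$

The maximizer is almost surely unique and equals $\nabla S_K(\xi)$. Hence $\operatorname{st}(K)\in K$, and Gaussian integration by parts gives $\operatorname{st}(K)=\mathbb E[\xi S_K(\xi)]$. Moreover,

$$\omega(K)\ge0,\qquad \operatorname{st}(\mathcal B)=0,\qquad \omega(\mathcal B)=R\,\mathbb E\|\xi\|_\infty\le R\sqrt{2\log(2n)}.\tag{2.3}$$

The next estimate is a version of the argument in [3]. We prove the form that we need.

**Lemma 2.2** *Let $K'\subset K\subset\mathcal B$ be nonempty compact convex sets. For every $t>0$,*

$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le t\big(\omega(K)-\omega(K')\big)+R\sqrt{2n}\,e^{-t^2/4}.$$

*Proof* Put $D=S_K(\xi)-S_{K'}(\xi)$, so that $0\le D\le2R\|\xi\|$. For a unit vector $u$, the variable $g=\langle u,\xi\rangle$ is standard normal, and

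$$\mathbb E(g-t)_+^2=\frac1{\sqrt{2\pi}}\int_0^\infty s^2e^{-(s+t)^2/2}\,ds\le\tfrac12e^{-t^2/2}.$$

By the Cauchy–Schwarz inequality,

$$\langle u,\operatorname{st}(K)-\operatorname{st}(K')\rangle=\mathbb E[gD]\le t\,\mathbb ED+\mathbb E[(g-t)_+D]\le t\,\mathbb ED+\frac{e^{-t^2/4}}{\sqrt2}\,2R\sqrt n .$$

Taking the supremum over $u$ proves the claim. □

## 3 Algorithm and Its Convergence Analysis

### 3.1 Algorithm

The basic component is a procedure that reduces a bound on the optimality gap by the factor $2/3$. Let $h:\mathbb R^n\to\mathbb R$ be an explicitly known convex function with $M$-Lipschitz gradient, and put

$$\Psi:=f+h,\qquad\Psi^*:=\min_{u\in\mathcal C\cap\mathcal B}\Psi(u).$$

The input is a point $x\in\mathcal C$ and a number $\Delta>0$ with $\Psi(x)-\Psi^*\le\Delta$. The iterates need not lie in $\mathcal B$. Define

$$\eta=\frac\Delta3,\qquad \chi=2+\frac{(L+M)R^2}{\eta},\qquad\Lambda=10\log(2n\chi),$$

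$$N=\Big\lceil\Big(\frac{4L\Lambda^2R^2}{\eta}\Big)^{1/3}\Big\rceil,\qquad p=\max\Big\{2,\Big\lceil\frac1N\Big(\frac{4M\Lambda^2R^2}{\eta}\Big)^{1/3}\Big\rceil\Big\}.$$

The coarse scale $r$, the fine scale $\delta$, and the step parameters are

$$r=\frac{\Lambda R}{N},\quad \delta=\frac rp,\quad \alpha=\frac1{pN},\quad\theta=1-(1-\alpha)^p,\quad \bar L=\frac{\eta N}{4r^2},\quad\rho=p^3\bar L.$$

These definitions give

$$\bar L\ge L,\qquad \rho\ge\max\{M,4p\bar L\},\qquad \frac1{2N}\le\theta\le\frac1N,\qquad \rho\alpha\delta^2=\frac{\bar Lr^2}{N}=\frac\eta4,\tag{3.1}$$

and

$$pN\le2N+\big(4M\Lambda^2R^2/\eta\big)^{1/3}.\tag{3.2}$$

An *anchor* of a nonempty polytope $K\subset\mathcal B$ is a point $c\in K$ chosen by one of two rules.

* **Exact rule.** Take $c=\operatorname{st}(K)$.
* **Sampling rule.** Draw $(pN)^2$ fresh independent standard Gaussian vectors, maximize each corresponding linear function over $K$, and let $c$ be the average of the maximizers.

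The maximizers have norm at most $R$, and $\Lambda\ge8$. Under either rule, conditionally on the past, we therefore have

$$\mathbb E\|c-\operatorname{st}(K)\|\le\frac{R}{pN}=\frac{\delta}{\Lambda}\le\frac\delta8.\tag{3.3}$$

**Procedure** $\operatorname{Reduce}(h,x,\Delta)$

1. Set $\nu=\Psi(x)-2\eta$, $K=\mathcal B$ and $c=0$.
2. *(Start of a cycle.)* If $\Psi(x)\le\nu+\eta$, return $x$. Otherwise set $\bar c=c$, $v=x$, $i=0$ and $y=(1-\theta)x+\theta\bar c$. Make a data call at $y$ and define
$$H(u)=f(y)+\langle\nabla f(y),u-y\rangle+h(u).$$
3. While $i<p$ and $\|c-\bar c\|\le r$, do the following.
   * *Prediction.* Compute $q=(1-\alpha)v+\alpha c$, the point $\tilde v=P_{\mathcal C}(q-\nabla H(q)/\rho)$, and the affine function $\varphi$ of (2.2).
   * *Test.* If
   $$\varphi(c)\le\nu+\rho\delta\|q-\tilde v\|,\tag{3.4}$$
   accept the prediction: set $v=\tilde v$ and increase $i$ by one.
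   * *Correction.* If (3.4) fails, replace $K$ by $K\cap\{\varphi\le\nu\}$. If this set is empty, return $x$. Otherwise let $c$ be an anchor of it.
4. If $i=p$, set $x=v$ and evaluate $\Psi(x)$; the cycle is *complete*. Otherwise keep $x$; the cycle is *interrupted*. Go to Step 2.

Neither $K$ nor $c$ is reset between cycles, although $H$ changes.

We apply the procedure to regularizations of (1.2). For $k\ge0$, set

$$\varepsilon_k=2^{-k}\big(LR^2+\sigma\sqrt nR\big),\quad \gamma_k=\frac{\sigma^2n}{\varepsilon_k},\quad\mu_k=\frac{\varepsilon_k}{R^2},\quad\kappa_k=\log_2\Big(2+\frac{LR^2}{\varepsilon_k}\Big),$$

$$h_k=e_{\gamma_k}+\frac{\mu_k}2\|\cdot\|^2,\qquad M_k=\gamma_k+\mu_k,\qquad\Psi_k=f+h_k,\qquad \Psi_k^*=\min_{\mathcal C\cap\mathcal B}\Psi_k.$$

**Algorithm 1** (Two-Level Splitting Method)

1. Choose $L$ and $R$ satisfying (1.4). Set $x^0=P_{\mathcal C}\big(-\nabla f(0)/(L+M_0)\big)$.
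2. For $k=1,2,\dots$, do the following.
   * Set $x=x^{k-1}$ and $\Delta=5\varepsilon_k$.
   * While $\Delta>\varepsilon_k/\kappa_k$, replace $x$ by $\operatorname{Reduce}(h_k,x,\Delta)$, with $M=M_k$, and then replace $\Delta$ by $2\Delta/3$.
   * Output $\mathbf w^k=(x^k,z^k,\lambda^k)$, where
   $$x^k=x,\qquad z^k=\operatorname{shrink}(x^k,\sigma/\gamma_k),\qquad\lambda^k=\gamma_k(z^k-x^k).$$

**Remark 3.1** As in [10], the constraint and the regularizer are handled separately. A prediction uses shrinkage and one projection onto $\mathcal C$. We never need the proximity operator of the ℓ₁ norm restricted to $\mathcal C$, or a projection onto $\mathcal C\cap\mathcal B$. Under the sampling rule, a correction consists of linear programs over $\mathcal B$ intersected with the stored halfspaces.

### 3.2 Convergence Analysis

We first show that $p$ accepted predictions make progress on $\Psi$, although they share a single gradient of $f$.

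**Lemma 3.1** *Every complete cycle of* $\operatorname{Reduce}$ *decreases $\Psi(x)$ by at least $\eta/(4N)$.*

*Proof* Let $v_0=x$, and let $v_1,\dots,v_p$ be the accepted points. Denote by $c_i,q_i,\varphi_i$ the objects used to produce $v_i$, and put $d_i=v_i-q_i$. Then $\|c_i-\bar c\|\le r$.

The function $\varphi_i$ is affine, and $q_i=(1-\alpha)v_{i-1}+\alpha c_i$. Since $v_{i-1}\in\mathcal C$, Lemma 2.1 and (3.4) give

$$H(v_i)+\frac\rho2\|d_i\|^2-\nu=\varphi_i(q_i)-\nu\le(1-\alpha)\big(H(v_{i-1})-\nu\big)+\alpha\rho\delta\|d_i\|.$$

Using $\alpha\delta\|d_i\|\le\alpha^2\delta^2+\|d_i\|^2/4$, we obtain

$$H(v_i)-\nu\le(1-\alpha)\big(H(v_{i-1})-\nu\big)+\rho\alpha^2\delta^2-\frac\rho4\|d_i\|^2.$$

Put $\pi_i=(1-\alpha)^{p-i}$, so that $\sum_{i=1}^p\pi_i=\theta/\alpha\le p$. Convexity of $f$ gives $H\le\Psi$. Iterating the last inequality thus yields

$$H(v_p)-\nu\le(1-\theta)\big(\Psi(x)-\nu\big)+\theta\rho\alpha\delta^2-\frac\rho4\sum_{i=1}^p\pi_i\|d_i\|^2.\tag{3.5}$$

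Next we bound the linearization error. From $v_i=(1-\alpha)v_{i-1}+\alpha c_i+d_i$ and the definition of $y$,

$$v_p-y=\alpha\sum_{i=1}^p\pi_i(c_i-\bar c)+\sum_{i=1}^p\pi_id_i.$$

The first term has norm at most $\theta r$. The squared norm of the second is at most $p\sum_i\pi_i\|d_i\|^2$. Since $\nabla f$ is $\bar L$-Lipschitz,

$$\Psi(v_p)-H(v_p)\le\frac{\bar L}2\|v_p-y\|^2\le\bar L\theta^2r^2+\bar Lp\sum_{i=1}^p\pi_i\|d_i\|^2.\tag{3.6}$$

Add (3.5) and (3.6). By (3.1), the terms containing $d_i$ have a nonpositive sum, and each remaining error term is at most $\theta\eta/4$. Hence

$$\Psi(v_p)\le\Psi(x)-\theta\big(\Psi(x)-\nu\big)+\frac{\theta\eta}{2}.$$

A cycle starts only if $\Psi(x)-\nu>\eta$. The decrease is therefore at least $\theta\eta/2\ge\eta/(4N)$. □

For one run of the procedure, let $\mathcal B=K_0\supset K_1\supset\cdots$ be the successive nonempty polytopes, and let $c^0=0,c^1,\dots$ be their anchors. Let $T\le\infty$ be the number of anchor updates, and put

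$$\Gamma:=\sum_{j=1}^T\|c^j-c^{j-1}\|.$$

**Lemma 3.2** *We have $\delta T\le\Gamma$ and $\mathbb E\Gamma\le\Lambda R$.*

*Proof* At the $j$-th update, (3.4) fails at $c^{j-1}$, whereas $\varphi(c^j)\le\nu$. The gradient of $\varphi$ has norm $\rho\|q-\tilde v\|$. It follows that this gradient is nonzero and that $\|c^j-c^{j-1}\|>\delta$. This proves the first assertion.

Since $\chi\ge2$ and $\Lambda\ge1$, inequality (3.2) gives

$$pN\le2+3(4\Lambda^2\chi)^{1/3}\le4\Lambda\chi.$$

Thus $\delta\ge R/(4\chi)$. Choose $t=\sqrt{12\log(2n\chi)}$. Then, using (2.3),

$$R\sqrt{2n}\,e^{-t^2/4}=\frac{R\sqrt{2n}}{(2n\chi)^3}\le\frac{R}{16\chi}\le\frac\delta4,\qquad t\,\omega(\mathcal B)\le\sqrt{24}\,R\log(2n\chi)\le\frac{\Lambda R}2.$$

Fix an integer $J$. Let $T_J=\min\{T,J\}$, and let $\Gamma_J$ be the sum of the first $T_J$ terms of $\Gamma$. The widths in Lemma 2.2 telescope and $c^0=\operatorname{st}(K_0)$, so

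$$\Gamma_J\le\frac{\Lambda R}2+\frac\delta4T_J+2\sum_{j=1}^{T_J}\|c^j-\operatorname{st}(K_j)\|.$$

The event $\{T\ge j\}$ and the set $K_j$ are determined before $c^j$ is drawn. Hence (3.3) implies

$$\mathbb E\Gamma_J\le\frac{\Lambda R}2+\frac\delta2\,\mathbb ET_J\le\frac{\Lambda R}2+\frac12\,\mathbb E\Gamma_J.$$

Since $\Gamma_J\le2RJ$, we may rearrange to get $\mathbb E\Gamma_J\le\Lambda R$. Monotone convergence finishes the proof. □

**Lemma 3.3** *The procedure terminates almost surely and returns $x\in\mathcal C$ with $\Psi(x)-\Psi^*\le2\Delta/3$. In expectation, it makes at most $13N$ data calls and $8pN$ projections onto $\mathcal C$. Under the exact rule, these statements are deterministic.*

*Proof* By Lemma 3.1, there are at most $4N$ complete cycles. During an interrupted cycle the anchor travels more than $r$, so there are at most $\Gamma/r$ such cycles. At most one further cycle ends with an empty polytope. By Lemma 3.2, the expected number of cycles is at most

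$$4N+\Lambda R/r+1\le6N.$$

Step 1 makes one data call, and each cycle makes at most two. This gives the bound $13N$.

Each cycle has at most $p$ accepted predictions. The whole run has at most $T+1$ rejected ones, and $\mathbb ET\le\Lambda R/\delta=pN$. This gives the bound $8pN$, and also almost sure termination.

If the procedure returns in Step 2, then $\Psi$ has decreased by at least $\eta$, so the gap is at most $2\eta$. Suppose instead that $K$ becomes empty. Every function $\varphi$ used in a cut satisfies $\varphi\le H\le\Psi$ on $\mathcal C$, whichever cycle produced it. Thus $K$ always contains $\{u\in\mathcal C\cap\mathcal B:\Psi(u)\le\nu\}$, and so $\Psi^*>\nu$. Since $\Psi(x)\le\nu+2\eta$ throughout the run, the gap is again at most $2\eta$. □

We can now prove the complexity bound.

**Theorem 3.1** *Suppose that (1.4) holds. Then Algorithm 1 is almost surely well defined, $x^k\in\mathcal C$, and*

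$$F(x^k)-F^*\le2\varepsilon_k\qquad(k\ge0).$$

*Let $0<\varepsilon\le\varepsilon_0$, and let $a,b$ be as in (1.5). Up to the first index $k$ with $2\varepsilon_k\le\varepsilon$, the algorithm makes*

$$O\Big(\big(1+a^{1/3}\big)\log(2n+a+b)\Big)\quad\text{data calls}\tag{3.7}$$

*and*

$$O\Big(\big(a^{1/3}+b^{2/3}\big)\log(2n+a+b)\Big)\quad\text{projections onto }\mathcal C.\tag{3.8}$$

*The counts are deterministic under the exact rule and hold in expectation under the sampling rule.*

*Proof* By (2.1), for every $x$,

$$F(x)-\frac{\varepsilon_k}2\le\Psi_k(x)-\frac{\mu_k}2\|x\|^2\le F(x).\tag{3.9}$$

Since $x^\dagger\in\mathcal B$, this implies $|\Psi_k^*-F^*|\le\varepsilon_k/2$.

We have $\nabla h_0(0)=0$ and $(L+M_0)R^2\le2\varepsilon_0$. Lemma 2.1, applied to $\Psi_0$ at $q=0$, gives for $u\in\mathcal C\cap\mathcal B$

$$\Psi_0(x^0)-\Psi_0(u)\le(L+M_0)\Big(\langle x^0,u\rangle-\tfrac12\|x^0\|^2\Big)\le\frac{L+M_0}2\|u\|^2\le\varepsilon_0.$$

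Assume inductively that $\Psi_k(x^k)-\Psi_k^*\le\varepsilon_k$. Then (3.9) yields

$$F(x^k)+\frac{\mu_k}2\|x^k\|^2\le F^*+2\varepsilon_k.$$

This proves the asserted error bound at index $k$. The left side is also an upper bound for $\Psi_{k+1}(x^k)$, so

$$\Psi_{k+1}(x^k)-\Psi_{k+1}^*\le2\varepsilon_k+\frac{\varepsilon_{k+1}}2\le5\varepsilon_{k+1}.$$

Thus stage $k+1$ starts with a valid gap bound, and Lemma 3.3 applies to each of its runs. As $\kappa_{k+1}\ge1$, the induction closes and gives

$$\Psi_k(x^k)-\Psi_k^*\le\varepsilon_k/\kappa_k\qquad(k\ge1).\tag{3.10}$$

To count the operations, let $a_k,b_k$ be the quantities (1.5) for the accuracy $\varepsilon_k$. Then $a_k+b_k=2^k$ and $M_kR^2/\varepsilon_k=b_k^2+1$. Put $s_k=\log(2n+2^k)$, so that $\kappa_k=O(s_k)$.

Stage $k$ has $O(1+\log\kappa_k)=O(1+a_k^{1/3})$ runs. Their parameters are deterministic. Their values of $\eta$ decrease geometrically and exceed $\varepsilon_k/(3\kappa_k)$. In each run, therefore,

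$$\chi\le2+3\kappa_k(a_k+b_k^2+1)\qquad\text{and}\qquad\Lambda=O(s_k).$$

Summing over the runs of stage $k$ gives

$$\sum N=O\big(1+a_k^{1/3}+(s_k^2\kappa_ka_k)^{1/3}\big)=O\big(1+s_ka_k^{1/3}\big).$$

By (3.2) and $a_k+b_k\ge1$,

$$\sum pN=O\big(1+s_ka_k^{1/3}+s_k(b_k^2+1)^{1/3}\big)=O\big(s_k(a_k^{1/3}+b_k^{2/3})\big).$$

Both $a_k$ and $b_k$ double at each stage. At the final index, $\varepsilon_k>\varepsilon/4$, and hence $k$ and $s_k$ are $O(\log(2n+a+b))$. Summing over the stages and using Lemma 3.3 proves (3.7) and (3.8). □

The factor $\kappa_k$ in (3.10) was not needed for the error bound. Its role is to make the full primal-dual sequence converge.

**Theorem 3.2** *Suppose that (1.4) holds. Then the sequence $\{\mathbf w^k\}$ of Algorithm 1 converges to the least-norm solution $\mathbf w^\dagger$ of (1.3). Under the sampling rule, this holds almost surely.*

*Proof* We first follow the regularization path by the classical argument of Browder [2]. The operator

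$$\mathcal T(x,\lambda)=\big(\nabla f(x)-\lambda+N_{\mathcal C}(x)\big)\times\big(x+N_{\mathcal D}(\lambda)\big)$$

is monotone and has a closed graph. Its zeros are the saddle points described in Sect. 2. Put

$$W=\operatorname{diag}\big(R^{-2}I,(\sigma^2n)^{-1}I\big),\qquad \|\mathbf u\|_W^2=\langle\mathbf u,W\mathbf u\rangle.$$

The zero set is a product, so $\mathbf u^\dagger=(x^\dagger,\lambda^\dagger)$ is its unique element of least $W$-norm.

Let $\hat x^k$ minimize $\Psi_k$ over $\mathcal C$. Set $\hat\lambda^k=-\nabla e_{\gamma_k}(\hat x^k)=P_{\mathcal D}(-\gamma_k\hat x^k)$ and $\hat{\mathbf u}^k=(\hat x^k,\hat\lambda^k)$. The optimality conditions for $\hat x^k$ and for this projection read

$$-\varepsilon_kW\hat{\mathbf u}^k=\big(-\mu_k\hat x^k,\,-\hat\lambda^k/\gamma_k\big)\in\mathcal T(\hat{\mathbf u}^k).$$

Monotonicity gives $\langle W\hat{\mathbf u}^k,\hat{\mathbf u}^k-\mathbf u^\dagger\rangle\le0$, and so $\|\hat{\mathbf u}^k\|_W\le\|\mathbf u^\dagger\|_W$. Every cluster point of this bounded sequence is a zero of $\mathcal T$ with $W$-norm at most $\|\mathbf u^\dagger\|_W$. Therefore $\hat{\mathbf u}^k\to\mathbf u^\dagger$.

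Since $\|x^\dagger\|_1<R$, for large $k$ we have $\hat x^k\in\mathcal B$, and thus $\Psi_k^*=\Psi_k(\hat x^k)$. A convex function $g$ with $\gamma$-Lipschitz gradient satisfies

$$g(x)\ge g(\hat x)+\langle\nabla g(\hat x),x-\hat x\rangle+\frac1{2\gamma}\|\nabla g(x)-\nabla g(\hat x)\|^2.$$

Apply this to $e_{\gamma_k}$, noting that $\lambda^k=-\nabla e_{\gamma_k}(x^k)$. Combine it with the convexity of $f$, the inequality $\langle\nabla\Psi_k(\hat x^k),x^k-\hat x^k\rangle\ge0$, and (3.10). For large $k$ we get

$$\frac{\varepsilon_k}{\kappa_k}\ge\frac{\mu_k}2\|x^k-\hat x^k\|^2+\frac1{2\gamma_k}\|\lambda^k-\hat\lambda^k\|^2=\frac{\varepsilon_k}2\big\|(x^k,\lambda^k)-\hat{\mathbf u}^k\big\|_W^2.$$

As $\kappa_k\to\infty$, it follows that $(x^k,\lambda^k)\to(x^\dagger,\lambda^\dagger)$. Finally, $z^k-x^k=\lambda^k/\gamma_k\to0$. □

The method also finds a nearly ℓ₁-minimal approximate solution of the SFP itself, with no constraint qualification.

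**Corollary 3.1** *Suppose that (1.1) is solvable, and let $R_0$ be the least ℓ₁ norm of a solution. Let $R>R_0$, $L\ge\|A\|^2$ with $L>0$, $\zeta>0$ and $0<\tau\le1$. With $\sigma=\zeta^2/(4R)$, Algorithm 1 finds $x\in\mathcal C$ such that*

$$\operatorname{dist}(Ax,\mathcal Q)\le\zeta,\qquad\|x\|_1\le R_0+\tau R.$$

*The counts are (3.7) and (3.8), in the sense of Theorem 3.1, with $a=4LR^2/(\tau\zeta^2)$ and $b=\sqrt n/\tau$.*

*Proof* We have $F^*\le\sigma R_0$, so (1.4) holds. Theorem 3.1 with $\varepsilon=\tau\sigma R$ gives $F(x)\le\sigma(R_0+\tau R)\le\zeta^2/2$. Both terms of $F$ are nonnegative, and the two inequalities follow. □

**Remark 3.2** The bounds of [6,13,19] remain valid when $R$ is replaced by a Euclidean bound $R_2\ge\|x^*\|$. Up to logarithms, $a^{1/3}$ and $b^{2/3}$ improve on the corresponding Euclidean terms once they exceed $(R/R_2)^2$. If $x^*$ has $s$ nonzero entries and $R$ is within a constant factor of $\|x^*\|_1$, this threshold is $O(s)$.

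**Remark 3.3** Under the sampling rule, one run of the procedure solves $O((pN)^3)$ linear programs in expectation. The expected total is therefore at most of the order of the cube of (3.8).

## 4 Lower Complexity Bounds

We now bound each oracle count from below, even when the other oracles are free. A deterministic method is given $n,L,\sigma,R$ and complete descriptions of two of the three objects $A,\mathcal C,\mathcal Q$. It accesses the third only through an oracle, which returns $(Au,A^\top u)$, $P_{\mathcal C}u$ or $P_{\mathcal Q}u$, respectively. Its query points and other computations are unrestricted. The error of its output $x$ is $F(x)-F^*$ if $x\in\mathcal C$, and $+\infty$ otherwise.

The proof uses a resisting oracle in the manner of Nemirovsky [18]. Chains with orthogonal links were used against proximal oracles by Woodworth and Srebro [21]. To make the ℓ₁ norm detect the error, we place half of the chain in a subspace supplied by Kashin's theorem [11]. That theorem gives an absolute constant $c_K>0$ such that every $\mathbb R^{n'}$ has a subspace of dimension $\lfloor n'/2\rfloor$ on which $\|y\|_1\ge c_K\sqrt{n'}\,\|y\|$.

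**Theorem 4.1** *Let $L,\sigma,R>0$, let $T\ge0$ be an integer, and let $m=n\ge8(T+1)$. For each of the three oracles, and each deterministic method making at most $T$ calls to it, there is an instance satisfying (1.4), with affine $\mathcal C$ and $\mathcal Q$, on which the error is at least*

$$\frac{LR^2}{128(T+1)^3}.$$

*For the oracle $P_{\mathcal C}$, the error is at least*

$$\frac{LR^2}{128(T+1)^3}+\frac{c_K\,\sigma\sqrt n\,R}{8\sqrt2\,(T+1)^{3/2}}.$$

*Proof* Put $N=T+1$, $d=2N$ and $n'=n-2d$. Then $n'\ge\max\{2d,n/2\}$. Write $\mathbb R^n=\mathbb R^d\times\mathbb R^d\times\mathbb R^{n'}$, and let

$$e=(\mathbf 1,\mathbf 1,0),\qquad V=\{(u,-u,0):u\in\mathbb R^d\}.$$

Let $Y$ be a $d$-dimensional subspace of the third block on which Kashin's inequality holds. The vector $e$ and the spaces $V,Y$ are mutually orthogonal. Let $\mathcal X$ be the affine set of points with $\langle e,x\rangle=R/2$ whose third block lies in $Y$. Let $\mathcal X_0\subset\mathcal X$ consist of the points whose third block is zero. Then

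$$\|x\|_1\ge\frac R2+c_K\sqrt{n/2}\,\|P_Yx\|\qquad(x\in\mathcal X).\tag{4.1}$$

*The instances.* Take orthonormal vectors $v_1,\dots,v_N\in V$ and $y_1,\dots,y_N\in Y$, to be chosen below. Put $y_0=e/\|e\|$ and $\beta=R/(4N)$. Define

$$g_1=v_1+y_1,\quad\beta_1=\beta,\qquad g_j=v_j+y_j-v_{j-1}+y_{j-1},\quad\beta_j=0\quad(2\le j\le N).$$

The vectors $g_j$ are mutually orthogonal and have norm at most $2$. Hence the affine set $\mathcal S=\{x:\langle g_j,x\rangle=\beta_j,\ 1\le j\le N\}$ has the projection

$$P_{\mathcal S}u=u-\sum_{j=1}^N\frac{\langle g_j,u\rangle-\beta_j}{\|g_j\|^2}\,g_j.\tag{4.2}$$

We use the following instances. In each row, the two disclosed objects do not depend on the vectors $v_j,y_j$ with $j\ge1$.

| Oracle | $\mathcal C$ | $A$ | $\mathcal Q$ |
|---|---|---|---|
| $P_{\mathcal C}$ | $\mathcal X\cap\mathcal S$ | $\sqrt L\,P_Y$ | $\{0\}$ |
| $P_{\mathcal Q}$ | $\mathcal X_0$ | $\sqrt L\,I$ | $\sqrt L\,\mathcal S$ |
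| $A,A^\top$ | $\mathcal X_0$ | $\frac{\sqrt L}2\sum_{j=1}^Ny_{j-1}g_j^\top$ | $\{\frac{\sqrt L}2\beta y_0\}$ |

In all cases $\|A\|^2\le L$. In the first row, the normal space of $\mathcal X$ is orthogonal to every $g_j$, so $P_{\mathcal C}u=P_{\mathcal X}u+P_{\mathcal S}u-u$.

*The optimal value.* Let $v=\beta\sum_jv_j$. Then $\|v\|_1\le\sqrt{2d}\,\beta\sqrt N=R/2$. With $|v|$ denoting the componentwise absolute value, define

$$x^*=v+|v|+\frac{R/2-\|v\|_1}{2d}\,e.$$

This vector is nonnegative, belongs to $\mathcal X_0$, and has ℓ₁ norm $R/2$. Both $|v|$ and $e$ are orthogonal to $V+Y$, so $x^*\in\mathcal S$. Thus $x^*\in\mathcal C$ and $f(x^*)=0$ in all three instances. By (4.1), $F^*=\sigma R/2$. Every solution then has ℓ₁ norm at most $R/2$, and (1.4) holds.

*The resisting oracle.* Adding dummy calls if necessary, let $u_1,\dots,u_T$ be the queries, and let $u_N$ be the output. After seeing $u_i$, choose unit vectors $v_i\in V$ and $y_i\in Y$ orthogonal to $u_1,\dots,u_i$ and to the previously chosen vectors. This imposes at most $2i-1<d$ linear conditions in each space, so the choice is possible.

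For every $j>i$, these choices ensure

$$\langle g_j,u_i\rangle=\langle y_{j-1},u_i\rangle=\beta_j=0.$$

By (4.2) and the table, the answer to query $i$ therefore depends only on the pairs $(v_j,y_j)$ with $j\le i$. It can be given at time $i$, and it is consistent with the final instance.

*The error.* We may assume that the output $x=u_N$ lies in $\mathcal C$. It is orthogonal to $v_N$ and $y_N$, and $\sum_jg_j=v_N+y_N+2\sum_{1\le j<N}y_j$. Hence

$$\sum_{j=1}^N\big(\beta_j-\langle g_j,x\rangle\big)=\beta-2\sum_{j=1}^{N-1}\langle y_j,x\rangle.\tag{4.3}$$

In the first instance, the left side vanishes, so

$$\|P_Yx\|\ge\frac{\beta}{2\sqrt N}=\frac{R}{8N^{3/2}}.$$

Since $f(x)=\frac L2\|P_Yx\|^2$, inequality (4.1) gives the bound asserted for $P_{\mathcal C}$.

In the other two instances, $P_Yx=0$, so the right side of (4.3) equals $\beta$. By (4.2) or the formula for $A$, followed by the Cauchy–Schwarz inequality,

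$$f(x)\ge\frac L8\sum_{j=1}^N\big(\beta_j-\langle g_j,x\rangle\big)^2\ge\frac{L\beta^2}{8N}=\frac{LR^2}{128N^3}.$$

Since $\sigma\|x\|_1\ge F^*$ by (4.1), the proof is complete. □

Consequently, if a deterministic method guarantees error at most $\varepsilon$ on all instances satisfying (1.4), its worst-case number $T$ of calls must satisfy

$$T+1=\Omega\big(\min\{n,a^{1/3}\}\big)$$

for the matrix oracle and, separately, for $P_{\mathcal Q}$. For $P_{\mathcal C}$ it must satisfy

$$T+1=\Omega\big(\min\{n,a^{1/3}+b^{2/3}\}\big).$$

When $a^{1/3}+b^{2/3}=O(n)$, Algorithm 1 with the exact rule attains all three bounds simultaneously, up to the factor $\log(2n+a+b)$.

## 5 Conclusions

We have given a splitting method for the ℓ₁-norm regularized SFP that converges to the least-norm primal-dual solution for arbitrary nonempty closed convex sets $\mathcal C$ and $\mathcal Q$. Up to a logarithm, it needs order $\varepsilon^{-1/3}$ matrix products and projections onto $\mathcal Q$, and order $\varepsilon^{-2/3}$ projections onto $\mathcal C$. For deterministic methods in high dimension, the powers of $\varepsilon$, $L$, $\sigma$, $R$ and $n$ in these bounds cannot be improved.

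These results concern oracle counts. We have not tested the method numerically and claim no advantage in running time. Three questions are left open here: whether both counts can be attained together without the logarithm, whether the lower bounds extend to randomized methods, and whether a cheaper correction step can give the same guarantees.
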